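# Minimax Estimation of the Valuation Distribution in Sequential English Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the moment-condition inversion estimator of Kim, Kim, and Pal (2026) can be improved. We use their incomplete model with known common values, bidders drawn independently across auctions, zero opening prices and increments, and no final jump bid. When log values have a bounded density, we find the minimax Kolmogorov risk, up to absolute constants, for every sample size and every list of bidder counts and waiting options. It is attained by pooling across all bidder counts while discarding auctions whose waiting option is too valuable. The cutoff can be chosen from the data. Two further results hold when prices equal second-highest values. For any bounded distribution of counts, no regular estimator based on prices and counts can reduce the largest asymptotic standard error by more than a factor of 2, or the integrated asymptotic variance by more than a factor of 3, and both factors are sharp. The parametric rate is attainable in Kolmogorov distance if and only if two-bidder auctions have a positive share and the truncated second moment of the counts grows at least like an iterated logarithm.

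## 1 Introduction

The auctions in a dataset are rarely alike. Some attract two bidders and others fifty, so their prices describe different parts of the valuation distribution $F$. In sequential sales they also differ in what comes next. A price is a close guide to valuations when the next object is worth little, and a loose one when the next object is nearly as good. How much can be learned from such a mixed sample, and which auctions should be combined?

Kim, Kim, and Pal (2026), hereafter KKP, extend the incomplete model of Haile and Tamer (2003) to sequential sales. Their estimator pools auctions into one moment equation, which matches the number of prices below a threshold to a sum of beta distribution functions. They prove pointwise asymptotic normality and argue that variation in bidder counts eases the tail problems of order-statistic inversion. They do not study optimality.

There seems to be ample room for improvement. The estimator weights all prices equally and never uses which bidder count produced which price. At a single quantile, its variance can exceed that of another estimator by an arbitrarily large factor. We show that, for learning the distribution as a whole, pooling across bidder counts nevertheless costs only a constant factor. Pooling across waiting options can cost much more.

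We make three contributions. First, on efficiency, we obtain exact constants when prices equal second-highest values. For every bounded distribution of bidder counts, the pooled estimator's largest asymptotic variance is at most 4 times the largest value of the information bound. Its integrated variance is at most 3 times the integrated bound. Examples with two bidder counts, and explicit competing estimators, show that neither constant can be lowered.

Second, on finite-sample risk, we solve the estimation problem in the incomplete model of Section 2 up to absolute constants, assuming that log values have a bounded density. The constants do not depend on the number of auctions, the bidder counts, the waiting options, or the density bound. The lower bound covers all estimators that use the bids. The upper bound is attained by KKP's estimator on a subsample chosen from the data.

Third, we derive rates in the number of auctions $T$. Even without waiting options, bounded bidder counts never yield the rate $T^{-1/2}$ in Kolmogorov distance, and we characterize the designs that do. When waiting options are spread evenly down to zero, and counts are bounded with a positive share of two-bidder auctions, the optimal rate is $(\log\log T/T)^{1/3}$. Bounds that pool all such auctions need not converge to $F$ at all.

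Two literatures are closest. In auction econometrics, Menzel and Morganti (2013) show that order-statistic inversion is irregular and derive optimal rates as the number of auctions grows. The polynomial exponents that we recover for bounded counts without waiting options belong to that line of work. Cherapanamjeri et al. (2022) give finite-sample guarantees for a fixed number of asymmetric bidders. Kaplan and Liu (2024) construct exact uniform confidence bands from transaction prices with varying counts. Conditioning on covariates to tighten bounds is standard (Chernozhukov, Lee, and Rosen, 2013). To our knowledge, none of this work gives matching upper and lower bounds for each design.

In ranked set sampling, the pooled moment equation is due to Chen (2001). Dümbgen and Zamanzade (2020) use its distribution-free error to build confidence bands, a device we borrow. For a fixed set size $k$ and varying ranks, they bound its variance by $(k+k^{-1}+2)/4$ times that of a pointwise likelihood estimator. In our setting the rank is fixed and the set size varies. This permits a comparison with all regular estimators, with constants that do not grow with the set sizes.

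Section 2 sets out the model. Section 3 gives the sharp efficiency constants, Section 4 the finite-sample results, and Section 5 the rates. Section 6 concludes, and the appendix contains the proofs.

## 2 The Incomplete Sequential Auction Model

We observe auctions $a=1,\dots,T$. Auction $a$ has $N_a\ge2$ bidders and sells an object with common value $\phi_a$. Common values descend along each sequence, and the next object has common value $\phi_a'\in[0,\phi_a)$. A terminal auction has $\phi_a'=0$. We treat common values as known, so we do not impose the independence restriction on bids that KKP use to recover them.

A bidder with private component $\theta$ values the current object at $\phi_a\theta$. Private components are i.i.d. from a continuous $F$ on $(0,\infty)$, within and across auctions. This is the sampling scheme of KKP's Proposition 1. Opening prices and bid increments are zero. The two behavioral assumptions are KKP's.

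**Assumption 1.** No bid exceeds the bidder's valuation.

**Assumption 2.** Each loser expects at least as much from waiting as she would earn by buying at the current price.

As in KKP, beliefs are unrestricted, so the expected payoff from waiting may be any number in $[0,\phi_a'\theta]$. Assumption 2 therefore says exactly that $(\phi_a-\phi_a')\theta$ is at most the price for every loser. We add one condition, which holds in clock auctions.

**Condition 1 (No final jump).** The two highest bids both equal the price.

Let $Y_a$ be the price divided by $\phi_a$, and let $X_a$ be the second-highest private component. Define the *slack* $d_a=\log\{\phi_a/(\phi_a-\phi_a')\}$. Then

$$
Y_a\le X_a\le H_a\equiv e^{d_a}Y_a, \tag{1}
$$

where $H_a$ is KKP's baseline sequential statistic. Every $Y_a$ satisfying (1) is possible: the two highest types bid $\phi_aY_a$, the highest wins, and the others bid zero.

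A *bidding rule* is any way of generating bids that satisfies Assumptions 1–2 and Condition 1. It may be random and may depend on $F$. The *design* is the list $(N_a,d_a)_{a\le T}$.

The second highest of $n$ uniform variables has distribution function and density

$$
G_n(u)=nu^{n-1}-(n-1)u^n,\qquad g_n(u)=n(n-1)u^{n-2}(1-u).
$$

For a nonempty set $A$ of auctions, put $\Lambda_A=\sum_{a\in A}G_{N_a}$. KKP's estimated bounds, computed on $A$, are

$$
\hat F_U^A(v)=\Lambda_A^{-1}\big(\#\{a\in A:Y_a\le v\}\big),\qquad
\hat F_L^A(v)=\Lambda_A^{-1}\big(\#\{a\in A:H_a\le v\}\big). \tag{2}
$$

Our analysis rests on two properties that are preserved when auctions are added together. The second is the inequality of Moore and Shannon (1956).

**Lemma 1 (Shape of the price distribution).** *For every $n\ge2$:*

*(a) $g_n(u)/(1-u)$ is nondecreasing on $(0,1)$;*

*(b) $G_n(u)\{1-G_n(u)\}\le u(1-u)g_n(u)$.*

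## 3 Efficiency of Pooling across Bidder Counts

In this section all slacks are zero, so $Y_a=X_a$ and the two bounds coincide. The data are i.i.d. pairs $(N_a,Y_a)$, and $N_a$ has a distribution $\pi$ with finite support. Write $\bar G=\mathbf E\,G_N$ and $\bar g=\mathbf E\,g_N$. By KKP's Proposition 1, at a point where $F(v)=u\in(0,1)$ the full-sample estimator has asymptotic variance

$$
V(u)=\frac{\mathbf E[G_N(u)\{1-G_N(u)\}]}{\bar g(u)^2}.
$$

An example with two counts shows what pooling can lose. Let $\pi$ be supported on $\{2,n\}$ with $n\ge3$ and $\pi_ng_n(1/2)=\pi_2$. Then $V(1/2)\ge3/(64\pi_2)$. Inverting only the $n$-bidder prices gives variance at most $G_n(1/2)/\{\pi_ng_n(1/2)^2\}\le1/(n\pi_2)$. Pooling thus loses a factor of at least $3n/64$ at the median.

Slightly below the median, however, the large auctions produce almost no prices, and their advantage disappears. We now show that this happens for every $\pi$.

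### 3.1 The Information Bound

Let $h\ne0$ be Lipschitz with compact support in $(0,1)$, and consider the submodel $F_t=F+t\,h(F)$. At $u=F(Y)$, the likelihood ratio is $g_N(u+th(u))\{1+th'(u)\}/g_N(u)$. This is a polynomial in $t$ with bounded coefficients. The submodel is therefore differentiable in quadratic mean, with information

$$
Q(h)=\mathbf E\int_0^1\frac{\{(g_Nh)'\}^2}{g_N}\,du .
$$

An estimator is *regular* if its centered and scaled limit law is unchanged along $t=O(T^{-1/2})$. By the convolution theorem (van der Vaart, 1998, Theorem 8.8), the limit law of a regular estimator of $F(v)$ has variance at least

$$
V^*(u)\equiv\sup_h\frac{h(u)^2}{Q(h)},\qquad u=F(v).
$$

**Lemma 2 (Lower bound on the variance).** *Let $m=G_2/g_2$. For all $u\in(0,1)$,*

$$
V^*(u)\ge m(u)^2\int_u^1\frac{dw}{m(w)^2\,\bar g(w)}.
$$

### 3.2 Sharp Constants

**Theorem 1 (Cost of pooling).** *Suppose that all slacks are zero and $\pi$ has finite support.*

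*(i) For every $x\in(0,1)$ there is $u\le x$ with $\bar G(u)\ge\bar G(x)/2$ and $V(x)\le4V^*(u)$. In particular, $\sup V\le4\sup V^*$.*

*(ii) For every $\beta\ge0$,*

$$
\int_0^1u^\beta V(u)\,du\le(\beta+3)\int_0^1u^\beta V^*(u)\,du .
$$

*(iii) The constants $4$ and $\beta+3$ cannot be lowered. Explicit regular estimators approach them along distributions $\pi$ with two support points.*

The unweighted suprema and integrals are finite when auctions with two or three bidders occur. Part (i) is informative even when all auctions are large. For example, consider the pooled estimator's largest standard error above the 10th percentile of prices. No regular estimator can stay below half of that number everywhere above the 5th percentile.

**Remark 1 (Pooling across ranks).** KKP liken variation in counts to variation in ranks, but Theorem 1 fails when ranks are mixed. Suppose that half the observations are two-bidder prices. The rest are single order statistics from independent $n$-bidder auctions, spread evenly over the $n$ ranks.

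The empirical distribution of the second half has asymptotic variance $\mathbf E|B-B'|/n\le(2n)^{-1/2}$, where $B$ and $B'$ are independent Binomial$(n,u)$. Pooling both halves gives variance at least $\tfrac29G_2(u)\{1-G_2(u)\}$ for every $n$. Both ratios in Theorem 1 are then unbounded.

## 4 Minimax Estimation and Inference

We now fix an arbitrary design and allow positive slack. To compare slack with estimation error, let

$$
\mathcal F_M=\{F:\ |F(v)-F(v')|\le M|\log v-\log v'|\ \text{ for all }v,v'>0\}.
$$

The lognormal distribution in KKP's simulations belongs to $\mathcal F_{0.8}$. Throughout, $\|\cdot\|$ is the supremum norm.

### 4.1 A Lower Bound for Every Design

Define

$$
I_A(u)=\sum_{a\in A}N_a(N_a-1)u^{N_a-3}.
$$

By Lemma 1(b), $1/I_A(u)$ bounds the delta-method variance of (2) when there is no slack. For $j\in\mathbb Z$, let $u_j=2^j/(1+2^j)$ and $w_j=u_j(1-u_j)$. Put

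$$
\rho(A)=\max_{J}\ \min_{j\in J}\ \min\left\{w_j,\ \sqrt{\frac{1+\log|J|}{I_A(u_j)}}\right\}, \tag{3}
$$

where $J$ ranges over the finite nonempty subsets of $\mathbb Z$. The maximum exists because $w_j\to0$ as $|j|\to\infty$. The index is positive, it weakly decreases as $A$ grows, and $\rho(\emptyset)=1/4$.

In (3), $w_j$ measures the room available to perturb $F$ near quantile $u_j$. The square root measures how large a perturbation can go undetected when it is hidden at one of $|J|$ locations.

Let $A_d=\{a:d_a\le d\}$, and define

$$
\varepsilon^*=\min_{d\ge0}\ \{Md+\rho(A_d)\}. \tag{4}
$$

**Theorem 2 (Lower bound).** *In the model of Section 2, fix any design and any $M>0$. For every estimator $\hat F$ based on the design and all bids, there are $F\in\mathcal F_M$ and a bidding rule such that*

$$
\Pr\big(\|\hat F-F\|\ge\varepsilon^*/128\big)\ge1/3 .
$$

The proof constructs several nearby distributions. In auctions with large slack, bidders can shade so that all these distributions generate the same law of bids. The remaining auctions are too few to tell them apart, even when each price is linked to its bidder count.

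### 4.2 Estimation

Let $U_a=F(X_a)$. These variables are independent with distribution functions $G_{N_a}$. Define

$$
S_A(u)=\#\{a\in A:U_a\le u\},\qquad D_A=\sup_{0\le u\le1}\big|\Lambda_A^{-1}(S_A(u))-u\big| .
$$

The law of $D_A$ depends only on the bidder counts. For $A=\emptyset$, set $\hat F_L^A=0$, $\hat F_U^A=1$, and $D_A=1$.

**Lemma 3 (Sampling error).** *For every fixed set $A$ and every $t>0$,*

$$
\Pr\{D_A>32\,t\rho(A)\}\le20\exp(-t^2/8400).
$$

We have not tried to optimize these constants, and none of the procedures below uses them.

The best cutoff in (4) depends on $M$. It can be chosen from the data because the distance between the two estimated bounds is observed. For each integer $\ell\ge2$, let $A(\ell)$ be the smallest set $A_d$ with $\rho(A_d)\le2^{-\ell}$, whenever one exists. There are finitely many such $\ell$, and they include $\ell=2$. Choose $\hat\ell$ to minimize

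$$
W_\ell=\big\|\hat F_U^{A(\ell)}-\hat F_L^{A(\ell)}\big\|+2^{-\ell},
$$

and set $\tilde F=\hat F_U^{A(\hat\ell)}$.

**Theorem 3 (Upper bound).** *There is an absolute constant $C$ such that the following hold in the model of Section 2, for every design, every $M>0$, every $F\in\mathcal F_M$, and every bidding rule.*

*(i) If $d$ attains the minimum in (4), then $\mathbf E\|\hat F_U^{A_d}-F\|$ and $\mathbf E\|\hat F_L^{A_d}-F\|$ are at most $C\varepsilon^*$.*

*(ii) The estimator $\tilde F$, which does not depend on $M$, satisfies $\mathbf E\|\tilde F-F\|\le C\varepsilon^*$.*

The minimax risk therefore lies between $\varepsilon^*/384$ and $C\varepsilon^*$ for every design. If all slacks are zero, KKP's full-sample estimator attains this order without modification. Reweighting, smoothing, and likelihood methods can then improve its worst-case risk only by an absolute constant.

### 4.3 Inference

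Let $\kappa_\alpha(A)$ be the $(1-\alpha)$-quantile of $D_A$. It can be simulated from the bidder counts, as in Dümbgen and Zamanzade (2020).

**Proposition 1 (Width of uniform bands).** *In the model of Section 2:*

*(i) For any fixed $A$, any continuous $F$, and any bidding rule, the band $[\hat F_L^A-\kappa_\alpha(A),\ \hat F_U^A+\kappa_\alpha(A)]$ contains $F$ everywhere with probability at least $1-\alpha$.*

*(ii) If $F\in\mathcal F_M$ and $A=A_d$ attains (4), the expected maximal width of this band is at most $C\varepsilon^*\sqrt{\log(20/\alpha)}$, where $C$ is absolute.*

*(iii) Consider any band with simultaneous coverage of at least $0.9$ over $\mathcal F_M$ and all bidding rules. For some $F\in\mathcal F_M$ and some rule, its maximal width is at least $\varepsilon^*/64$ with probability at least $1/5$.*

## 5 Rates of Convergence

We now evaluate (4) along sequences of designs with $M$ fixed. The symbol $\asymp$ denotes equality up to constants that do not depend on $T$.

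### 5.1 Heterogeneous Waiting Options

**Corollary 1 (Bounded counts).** *Fix $2\le n_0\le\bar N$ and $\gamma\ge0$, and suppose that $n_0\le N_a\le\bar N$. Suppose also that $|A_d|$ and the number of $n_0$-bidder auctions in $A_d$ are both $\asymp Td^\gamma$, uniformly over $T^{-1/(1+\gamma)}\le d\le1$. Then*

$$
\varepsilon^*\asymp
\begin{cases}
(\log\log T/T)^{1/(2+\gamma)}, & n_0\in\{2,3\},\\[2pt]
T^{-1/(n_0-1+\gamma)}, & n_0\ge4 .
\end{cases}
$$

*If $\gamma>0$, there are $F\in\mathcal F_M$ and a bidding rule under which, with probability tending to one, the full-sample bounds (2) remain a fixed distance apart.*

The case $\gamma=0$ includes samples with a fixed share of terminal auctions. The case $\gamma=1$ arises when $\phi_a'/\phi_a$ is spread evenly near zero, and it requires no terminal auctions. Discarding auctions with large slack then turns bounds that need not shrink into a rate-optimal estimator. If instead every slack is at least $d_0>0$, then $\varepsilon^*\ge\min\{Md_0,1/4\}$, and no estimator is uniformly consistent.

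### 5.2 Heterogeneous Bidder Counts

KKP observe that small auctions repair the left tail. The next result gives the exact amount of heterogeneity needed for the parametric rate.

**Corollary 2 (The parametric rate).** *Suppose that all slacks are zero. Then $\varepsilon^*=O(T^{-1/2})$ if and only if there is $c>0$ such that, for all large $T$,*

$$
\#\{a:N_a=2\}\ge cT
\quad\text{and}\quad
\frac1T\sum_{a=1}^TN_a^2\,\mathbf 1\{N_a\le x\}\ge c\log\log x\ \ \text{for all }3\le x\le T .
$$

Counts with a bounded second moment therefore never suffice. The remaining obstacle is the right tail. There the standard error is of order $T^{-1/2}$ on each of about $\log T$ scales, and the largest of these errors is greater by a factor of order $\sqrt{\log\log T}$. The same factor is familiar from the standardized empirical process (Jaeschke, 1979). Theorem 2 shows that no estimator avoids it here.

## 6 Conclusion

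The two kinds of heterogeneity in sequential auction data call for different treatment. Pooling across bidder counts loses only an absolute constant in Kolmogorov risk. Without slack, its exact worst-case cost is a factor of 2 in the largest asymptotic standard error. Pooling across waiting options can prevent convergence, and a cutoff on the slack restores the optimal order for every design.

The lower bound uses the freedom that the incomplete model allows: beliefs are unrestricted, and lower-ranked bidders need not reveal their values. Stronger behavioral assumptions could permit faster rates. Our results also leave out estimated common values and the dependence that arises when the same bidders appear in several sampled auctions.

## Appendix A: Technical Proofs

### Proof of Lemma 1

Part (a) follows from the formula for $g_n$. For (b), let $Z$ indicate that at most one of $n$ independent uniforms exceeds $u$. Its variance is $G_n(u)\{1-G_n(u)\}$. By the Efron–Stein inequality, this is at most the sum over coordinates of the expected variance of $Z$ given the other coordinates.

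That conditional variance is $u(1-u)$ if exactly one other coordinate exceeds $u$, and zero otherwise. The sum is therefore $nu(1-u)\cdot(n-1)(1-u)u^{n-2}=u(1-u)g_n(u)$. ∎

### Proof of Lemma 2

We use the classical ground-state substitution $h=m\chi$, where $m(u)=u(2-u)/\{2(1-u)\}$. Fix $n$ and let $\psi=g_nm=\tfrac12n(n-1)u^{n-1}(2-u)$. Then

$$
\frac{\psi'}{g_n}=\frac n2+\frac{n-2}{2(1-u)}
$$

is nondecreasing. Expanding the square gives

$$
\int\frac{\{(\psi\chi)'\}^2}{g_n}=\int g_nm^2\chi'^2+\int\frac{\psi'}{g_n}(\psi\chi^2)' .
$$

The last integral is nonpositive by integration by parts, since $\chi$ has compact support. Averaging over $n$ yields $Q(m\chi)\le\int\bar g\,m^2\chi'^2$.

For small $\delta>0$, put $K(w)=\int_w^{1-\delta}(m^2\bar g)^{-1}$. Let $\chi$ rise linearly from 0 to 1 on $[\delta,2\delta]$, equal 1 on $[2\delta,u]$, equal $K(w)/K(u)$ on $[u,1-\delta]$, and vanish elsewhere. Since $m(w)=O(w)$ near zero,

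$$
Q(m\chi)\le O(\delta)+1/K(u).
$$

Also $h(u)=m(u)$. Letting $\delta\to0$ proves the claim. ∎

### Proof of Theorem 1

*Part (i).* The function $\bar p(w)=\bar g(w)/(1-w)$ is nondecreasing by Lemma 1(a). Put

$$
y=G_2(x),\qquad B=\mathbf E[G_N(x)\{1-G_N(x)\}],\qquad \delta=B/\bar p(x).
$$

Since $1-y=(1-x)^2$, we have $V(x)=\delta/\{(1-y)\bar p(x)\}$. Lemma 1(b) gives $\delta\le x(1-y)<y$.

Define $u$ by $G_2(u)=y-\delta$. Because $\bar g=g_2\bar p/2$,

$$
\bar G(x)-\bar G(u)\le\bar p(x)\delta/2=B/2\le\bar G(x)/2 .
$$

Restricting the integral in Lemma 2 to $[u,x]$ gives

$$
V^*(u)\ge\frac{(y-\delta)^2}{4(1-y+\delta)}\cdot\frac{2}{\bar p(x)}\int_u^x\frac{g_2}{G_2^2}
=\frac{\delta(y-\delta)}{2\bar p(x)\,y\,(1-y+\delta)} .
$$

Finally, $\delta/y\le(1-x)^2/(2-x)\le(1-x)/2$ and $\delta/(1-y)\le x$. Hence

$$
\frac{V^*(u)}{V(x)}\ge\frac12\Big(1-\frac\delta y\Big)\frac{1-y}{1-y+\delta}\ge\frac12\cdot\frac{1+x}2\cdot\frac1{1+x}=\frac14 .
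$$

*Part (ii).* We have $m'(w)/m(w)\le1/\{w(1-w)\}$, and so

$$
\frac{d}{dw}\{w^{\beta+1}(1-w)m(w)^2\}\le(\beta+3)\,w^\beta m(w)^2 .
$$

Integrate this from zero. Lemma 2 and Tonelli's theorem then give

$$
\int_0^1u^\beta V^*(u)\,du\ge\int_0^1\frac{\int_0^wu^\beta m(u)^2\,du}{m(w)^2\,\bar g(w)}\,dw
\ge\frac1{\beta+3}\int_0^1w^\beta\,\frac{w(1-w)}{\bar g(w)}\,dw .
$$

By Lemma 1(b), $w(1-w)/\bar g(w)\ge V(w)$.

*Part (iii).* Fix $z\in(0,1)$ and $v_z$ with $F(v_z)=z$. For $n\ge3$, let $\pi$ be supported on $\{2,n\}$ with $\pi_2=z^n\pi_n$. For $u<z$, both $\pi_nG_n(u)/\pi_2$ and $\pi_ng_n(u)/\pi_2$ vanish as $n\to\infty$. Therefore

$$
\pi_2V(u)\to G_2(u)/4,\qquad u<z. \tag{5}
$$

Let $\check F$ invert the $n$-bidder prices alone, with asymptotic variance $\sigma^2(u)$. Lemma 1(b) gives $\sigma^2(u)\le u^{3-n}/\{\pi_nn(n-1)\}$. Hence $\pi_2\sigma^2(u)\le1/n$ for $u\ge z$.

The competing estimator equals $\check F(v)$ for $v\ge v_z$. For $v<v_z$, it equals

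$$
G_2^{-1}\big(\hat R(v)\,G_2(\check F(v_z))\big),
$$

where $\hat R(v)$ is the fraction of the two-bidder prices below $v_z$ that are also below $v$. This estimator is a smooth function of sample means of bounded variables, so it is regular.

Put $R=G_2(u)/G_2(z)$. For $u<z$, the ratio $\hat R(v)$ has asymptotic variance $R(1-R)/\{\pi_2G_2(z)\}$ and is asymptotically independent of $\check F(v_z)$. Apply the delta method and use $g_2(u)\ge g_2(z)=2(1-z)$. Together with the bound for $u\ge z$, this shows that the competitor's variance $V^c$ satisfies

$$
\pi_2V^*(u)\le\pi_2V^c(u)\le\frac{G_2(u)(1-R)_+}{4(1-z)^2}+\frac1n\qquad\text{for all }u\in(0,1). \tag{6}
$$

Since $G_2(u)(1-R)\le G_2(z)/4$, (5) and (6) imply

$$
\liminf_{n\to\infty}\frac{\sup V}{\sup V^c}\ge4(1-z)^2 .
$$

By Fatou's lemma, they also imply

$$
\liminf_{n\to\infty}\frac{\int_0^1u^\beta V\,du}{\int_0^1u^\beta V^c\,du}\ge(1-z)^2\,\frac{\int_0^zu^\beta G_2\,du}{\int_0^zu^\beta G_2\,(1-R)\,du}.
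$$

Now let $z\to0$. The first bound tends to 4. Since $G_2(u)\sim2u$, the second tends to $\int_0^1s^{\beta+1}ds\big/\int_0^1s^{\beta+1}(1-s)\,ds=\beta+3$. ∎

### Proof of Theorem 2

We use Theorem 2.5 of Tsybakov (2009). Suppose that $K+1\ge3$ parameters are at pairwise distance at least $\eta$, and that their laws satisfy $\mathrm{KL}(P_i,P_0)\le\alpha\log K$ for $i=1,\dots,K$, with $0<\alpha<1/8$. Then, under one of these laws, any given estimator has error at least $\eta/2$ with probability at least

$$
\frac{\sqrt K}{1+\sqrt K}\Big(1-2\alpha-\sqrt{2\alpha/\log K}\Big).
$$

For $\alpha=1/32$, this exceeds $1/3$.

*Step 1: The distributions.* Put $\varepsilon=\varepsilon^*/2$, $d=\varepsilon/M$, $A=A_d$, and $\eta=\varepsilon/32$. By (4), $\rho(A)\ge\varepsilon$. There is therefore a set $J$, of size $k$ say, such that

$$
w_j\ge\varepsilon,\qquad\varepsilon^2I_A(u_j)\le1+\log k,\qquad j\in J. \tag{7}
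$$

The interval $[u_{j-1},u_j]$ has length $L_j=w_j/(2-u_j)$. Also $u_{j-1}\ge u_j/2$ and $1-u_{j-1}=2L_j/u_j$.

For $j\in J$, let $h$ be plus or minus the symmetric tent of height $\eta$ on this interval. Its absolute slope is $s=2\eta/L_j\le1/8$, and $|h(u)|\le s\min\{u,1-u\}$. This gives $K=2k$ functions, to which we add $h=0$.

Let $F_0(v)=\tfrac M2\log v$ on $[1,e^{2/M}]$. Define $\Phi_h(u)=u+h(u)$ and $F_h=\Phi_h^{-1}\circ F_0$. Each $F_h$ lies in $\mathcal F_M$, because $\Phi_h^{-1}$ is 2-Lipschitz.

For $h\ne0$, we have $\|F_h-F_0\|=\eta$. Any two of the differences $F_h-F_0$ either are nonzero on disjoint sets or have opposite signs. All pairwise distances are thus at least $\eta$.

*Step 2: The bidding rules.* The two highest types bid $\phi_aY_a$, the highest wins, and the others bid zero. The identities of these two bidders are uniform and independent of the order statistics, so only the $Y_a$ carry information.

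Under $F_h$ we have $\log X_a=\frac2M\Phi_h(U_a)$, where $U_a\sim G_{N_a}$. For $a\in A$, set $Y_a=X_a$. For $a\notin A$, set

$$
\log Y_a=\tfrac2M(U_a-\eta).
$$

In the latter case $0\le\log(X_a/Y_a)\le4\eta/M\le d<d_a$, so (1) holds. Moreover, the law of $Y_a$ does not depend on $h$. Only auctions in $A$ contribute to the divergence.

*Step 3: The divergence.* An auction in $A$ with $n$ bidders contributes

$$
\int g_n\log\frac{g_n}{g_n(\Phi_h)\Phi_h'}
=-\int g_n\Big\{(n-2)\log\Big(1+\frac hu\Big)+\log\Big(1-\frac h{1-u}\Big)+\log(1+h')\Big\}.
$$

Use $-\log(1+x)\le-x+x^2$, which holds for $|x|\le1/2$. The linear terms integrate to $-\int(g_nh)'=0$.

Let $p(u)=uI_A(u)$, a nondecreasing function. Then $\sum_{a\in A}g_{N_a}=(1-u)p$ and $\sum_{a\in A}(N_a-2)g_{N_a}=u(1-u)p'$. Summing the quadratic terms over $A$ gives

$$
\begin{aligned}
\mathrm{KL}(P_h,P_0)&\le\int_{u_{j-1}}^{u_j}\Big\{\frac{(1-u)p'h^2}{u}+2s^2(1-u)p\Big\}du\\
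&\le\frac{\eta^2p(u_j)}{u_{j-1}}+2s^2L_j(1-u_{j-1})p(u_j)\ \le\ 18\,\eta^2I_A(u_j).
\end{aligned}
$$

By (7), this is at most $\frac{18}{1024}(1+\log k)\le\frac1{32}\log(2k)$. The cited theorem applies, and $\eta/2=\varepsilon^*/128$. ∎

### Proof of Lemma 3

The case $A=\emptyset$ is immediate. Otherwise, drop the subscript $A$ and put $Z=S-\Lambda$. As above, $p(u)=uI(u)$ is nondecreasing and $\Lambda'=(1-u)p$.

*Step 1: A maximal inequality.* Suppose that $x<y$ and $\operatorname{Var}S(x)+\Lambda(y)-\Lambda(x)\le\nu$. We claim that, for $0<r\le\nu$,

$$
\Pr\Big(\sup_{[x,y]}|Z|\ge r\Big)\le6\exp\{-r^2/(48\nu)\}. \tag{8}
$$

Bernstein's inequality gives $\Pr(|Z(x)|\ge r/2)\le2\exp\{-r^2/(10\nu)\}$.

For the increments, let $\xi_a$ be independent random signs. We apply symmetrization, followed by Lévy's maximal inequality conditionally on the $U_a$ (Ledoux and Talagrand, 1991, Lemma 6.3 and Proposition 2.3). For $0<\lambda\le1/2$,

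$$
\begin{aligned}
\mathbf E\exp\Big\{\lambda\sup_{u\in[x,y]}|Z(u)-Z(x)|\Big\}
&\le\mathbf E\exp\Big\{2\lambda\sup_{u\in[x,y]}\Big|\sum_a\xi_a\mathbf 1\{x<U_a\le u\}\Big|\Big\}\\
&\le4\,\mathbf E\exp\Big\{2\lambda\sum_a\xi_a\mathbf 1\{x<U_a\le y\}\Big\}\\
&\le4\exp\{\nu(\cosh2\lambda-1)\}\le4e^{3\lambda^2\nu}.
\end{aligned}
$$

Take $\lambda=r/(12\nu)$. By Markov's inequality, the increments reach $r/2$ with probability at most $4\exp\{-r^2/(48\nu)\}$. This proves (8).

*Step 2: Reduction to a grid.* Fix $\varepsilon>0$. Call a multiple $z$ of $\varepsilon$ *interior* if $z(1-z)\ge8\varepsilon$. Call an interior point *bad* if $S(z)\notin[\Lambda(z-\varepsilon),\Lambda(z+\varepsilon)]$.

If no point is bad, then $D\le32\varepsilon$. This is trivial for $\varepsilon\ge1/32$. For smaller $\varepsilon$, all multiples of $\varepsilon$ in $[16\varepsilon,1-16\varepsilon]$ are interior. Together with 0 and 1, they divide $[0,1]$ into intervals of length at most $17\varepsilon$. The nondecreasing function $\Lambda^{-1}\circ S$ is within $\varepsilon$ of the identity at their endpoints, so $D\le18\varepsilon$.

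*Step 3: One block of the grid.* Fix $j$, put $q=1-u_j$, and let $z\in[u_{j+1},u_{j+2})$ be interior. The formula for $u_j$ gives

$$
z(1-z)\le4w_j,\qquad w_j/2\le z-u_j\le3w_j,\qquad1-z\ge q/4 .
$$

Hence $w_j\ge2\varepsilon$, $z-\varepsilon\ge u_j$, and $1-z-\varepsilon\ge\frac78(1-z)\ge q/5$. Define

$$
\mu(z)=q\int_{z-\varepsilon}^zp\ \ge\ \mu_0\equiv\varepsilon w_jI(u_j).
$$

Since $p$ is nondecreasing, both $\Lambda(z)-\Lambda(z-\varepsilon)$ and $\Lambda(z+\varepsilon)-\Lambda(z)$ are at least $\mu(z)/5$. A bad point therefore has $|Z(z)|\ge\mu(z)/5$.

For $k\ge0$, let $\mu_k=2^k\mu_0$, and group together the interior points of the block with $\mu_k\le\mu(z)<2\mu_k$. Let $y$ be the largest point of a nonempty group. Lemma 1(b) gives

$$
\operatorname{Var}S(u_j)\le w_j\Lambda'(u_j)=w_j\mu_0/\varepsilon .
$$

The average of $p$ over $[u_j,y]$ is at most its average over $[y-\varepsilon,y]$. Therefore

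$$
\Lambda(y)-\Lambda(u_j)\le(y-u_j)\mu(y)/\varepsilon\le6w_j\mu_k/\varepsilon .
$$

Apply (8) on $[u_j,y]$ with $\nu=7w_j\mu_k/\varepsilon$ and $r=\mu_k/5$. The group contains a bad point with probability at most $6\exp(-2^k\zeta_j)$, where $\zeta_j=\varepsilon^2I(u_j)/8400$.

If $\zeta_j\ge1$, summing over $k$ shows that the block contains a bad point with probability at most $12e^{-\zeta_j}$. If $\zeta_j<1$, this bound exceeds one and holds trivially. Thus

$$
\Pr(D>32\varepsilon)\le12\sum_{j:\,w_j\ge2\varepsilon}\exp\{-\varepsilon^2I(u_j)/8400\}. \tag{9}
$$

*Step 4: Summing over blocks.* Arrange the numbers $I(u_j)$ with $w_j>\rho$ in increasing order. Taking the first $k$ indices as $J$ in (3) shows that the $k$th number is at least $(1+\log k)/\rho^2$. For $t^2\ge16800$, inequality (9) with $\varepsilon=t\rho$ gives

$$
\Pr(D>32t\rho)\le12e^{-t^2/8400}\sum_{k\ge1}k^{-2}\le20e^{-t^2/8400}.
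$$

For smaller $t$, the stated bound exceeds one. ∎

### Proof of Theorem 3

Almost surely, for all $v$, we have $X_a\le v$ if and only if $U_a\le F(v)$. Write $\hat u=\Lambda_A^{-1}\circ S_A$. For nonempty $A\subseteq A_d$, inequality (1) implies

$$
\hat u(F(e^{-d}v))\le\hat F_L^A(v)\le\hat u(F(v))\le\hat F_U^A(v)\le\hat u(F(e^dv)).
$$

For every continuous $F$, it follows that

$$
\hat F_L^A-D_A\le F\le\hat F_U^A+D_A. \tag{10}
$$

For $F\in\mathcal F_M$, it also follows that

$$
\max\big\{\|\hat F_L^A-F\|,\ \|\hat F_U^A-F\|\big\}\le Md+D_A. \tag{11}
$$

Both statements hold for $A=\emptyset$ by our conventions. Below, $C$ denotes absolute constants that may change from line to line.

*Part (i).* Lemma 3 gives $(\mathbf ED_A^4)^{1/4}\le C\rho(A)$. Combine this with (11).

*Part (ii).* Let $d$ attain (4), and choose $\ell^*$ with $2^{-\ell^*-1}<\rho(A_d)\le2^{-\ell^*}$. Then $A(\ell^*)\subseteq A_d$. By (11),

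$$
W\equiv W_{\ell^*}\le2Md+2D_{A(\ell^*)}+2^{-\ell^*},
$$

so $(\mathbf EW^4)^{1/4}\le C\varepsilon^*$.

The choice of $\hat\ell$ gives $2^{-\hat\ell}\le W_{\hat\ell}\le W$. By (10), $\|\tilde F-F\|\le W+D_{A(\hat\ell)}$. The Cauchy–Schwarz and Markov inequalities now yield

$$
\begin{aligned}
\mathbf ED_{A(\hat\ell)}&\le\sum_\ell\big(\mathbf ED_{A(\ell)}^2\big)^{1/2}\Pr(W\ge2^{-\ell})^{1/2}\\
&\le C\sum_\ell2^{-\ell}\min\{1,(2^\ell\varepsilon^*)^2\}\le C\varepsilon^* .
\end{aligned}
$$

This proves (ii). ∎

### Proof of Proposition 1

Part (i) follows from (10). For (ii), inequality (11) bounds the width by $2Md+2D_A+2\kappa_\alpha(A)$. Lemma 3 gives $\mathbf ED_A\le C\rho(A)$ and $\kappa_\alpha(A)\le C\rho(A)\sqrt{\log(20/\alpha)}$.

For (iii), apply Theorem 2 to the midpoint of the band. With probability at least $1/3-1/10>1/5$, the band covers $F$ while its midpoint has error at least $\varepsilon^*/128$. On that event its maximal width is at least $\varepsilon^*/64$. ∎

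### Proof of Corollary 1

Call the inner minimum in (3) the *value* of $J$. For $d$ in the stated range, put $n=Td^\gamma$. Then $\log\log n\asymp\log\log T$, and $I_{A_d}(u)\asymp nu^{n_0-3}$ uniformly in $u$.

Suppose first that $n_0\le3$. The set $J=\{0,\dots,\lfloor\frac14\log_2n\rfloor\}$ has value of order $\sqrt{\log\log n/n}$. Conversely, a set with value above $n^{-1/2}$ has $w_j>n^{-1/2}$ for all its members, so $|J|=O(\log n)$. Since $I_{A_d}$ is bounded below by a multiple of $n$, its value is $O(\sqrt{\log\log n/n})$. Thus $\rho(A_d)\asymp\sqrt{\log\log n/n}$.

Suppose next that $n_0\ge4$, and put $\delta=n^{-1/(n_0-1)}$. A singleton with $u_j\asymp\delta$ has value of order $\delta$. Conversely, let $J$ have value above $\delta$, and put $j=\max J$. Again $|J|=O(\log n)$, and there are two cases.

- If $j>0$, the value is $O(\sqrt{\log\log n/n})=O(\delta)$.
- If $j\le0$, then $u_j\ge(4/3)^{|J|-1}\delta$. Hence $I_{A_d}(u_j)$ is at least a multiple of $(4/3)^{|J|}\delta^{-2}$, and the value is again $O(\delta)$.

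Thus $\rho(A_d)\asymp\delta$.

For every $n_0$, the claimed rate lies in the stated range of $d$ and satisfies $\rho(A_d)\asymp d$. Since $\rho(A_d)$ is nonincreasing in $d$, this rate is the order of (4).

For the last assertion, take $F_0$ from the proof of Theorem 2 and set $Y_a=X_a$. When $\gamma>0$, at least half the auctions have slack above some fixed $d_0>0$. At $\bar v=e^{2/M}$, the full-sample upper bound equals one. With probability tending to one, a fixed positive fraction of the $H_a$ exceed $\bar v$. Since $\Lambda'\le\bar NT$, the lower bound at $\bar v$ stays a fixed distance below one. ∎

### Proof of Corollary 2

Here $\varepsilon^*$ is the index $\rho$ of the full sample. Write $T_2=\#\{a:N_a=2\}$ and $\Sigma(x)=\sum_aN_a^2\mathbf 1\{N_a\le x\}$.

*Necessity.* Suppose that $\rho\le K/\sqrt T$ for all large $T$. For $u\le1/2$ we have $I(u)\le2T_2/u+6T$. If $T_2/T\to0$ along a subsequence, the set $J=\{1-k,\dots,0\}$ gives $K^2\ge(1+\log k)/6$ for every $k$. This is impossible, so the first condition holds.

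For $3\le x\le T$, take $k=\lfloor\frac14\log_2x\rfloor$ and $J=\{0,\dots,k\}$. For $j\in J$ we have $w_j\ge T^{-1/4}/4$ and $1/2\le u_j\le1-x^{-1/4}/2$. Hence

$$
I(u_j)\le2\Sigma(x)+C_0T,\qquad C_0=2\sup_{n\ge2}n^2\exp\{-(n-2)n^{-1/4}/2\}<\infty .
$$

For large $T$, these $w_j$ exceed $K/\sqrt T$. Definition (3) then forces

$$
2\Sigma(x)/T\ge\{1+\log(k+1)\}/K^2-C_0 .
$$

This gives the second condition when $x$ exceeds a constant that depends only on $K$. For smaller $x$, the condition follows from $\Sigma(x)\ge4T_2$.

*Sufficiency.* The first condition gives $I(u_j)\ge2cT\max\{1,2^{-j}\}$ for all $j$. For $2\le j\le\log_2T$, we have $u_j^{n}\ge1/e$ whenever $n\le2^j$. The second condition then gives

$$
I(u_j)\ge\frac{\Sigma(2^j)}{2e}\ge\frac{cT\log\log2^j}{2e}.
$$

Hence $I(u_j)\ge c'T\log(2+|j|)$ for some $c'>0$ and all $j\le\log_2T$.

A set $J$ containing some $j>\log_2T$ has value at most $w_j\le1/T$. Any other set contains an index with $|j|\ge(|J|-1)/2$, so its value is $O(T^{-1/2})$, uniformly in $J$. ∎
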